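# KRASNOSEL'SKII–MANN ALGORITHMS AND LOWER BOUNDS FOR A LARGE FAMILY OF NONEXPANSIVE MAPPINGS IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations needed to find a point that each of $m$ nonexpansive self-mappings of a closed convex set moves by at most $\varepsilon$. We assume that a common fixed point lies within distance one of the starting point and that $m$ is large in terms of $\varepsilon$. In a $q$-uniformly convex Banach space, a randomized Krasnosel'skii–Mann algorithm uses $O(\varepsilon^{-q/(q+1)})$ evaluations per mapping, whereas the usual analysis gives $O(\varepsilon^{-q})$. This order is optimal whenever $\ell_q$ is finitely representable in the space, hence in every infinite-dimensional $L^p$, $1<p<\infty$, with $q=\max\{p,2\}$. If $q>2$ and the space is also $\frac q{q-1}$-uniformly smooth, a deterministic algorithm uses $O(\varepsilon^{-q/2})$ evaluations per mapping. We construct a separable space of this class in which no deterministic method has a better order. In infinite-dimensional $L^p$ with $1<p\le2$, the deterministic cost per mapping is $1/\varepsilon$ up to a logarithmic factor.

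*Mathematics Subject Classification:* 47H09, 47J26, 46B20, 68Q25.

*Keywords:* Common fixed point, nonexpansive mapping, uniform convexity, oracle complexity.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$, and let $F_1,\dots,F_m:K\to K$ be nonexpansive. Suppose that a given point $x^0\in K$ satisfies $\|x^0-u\|\le1$ for some $u\in\cap_{i=1}^m\mathrm{Fix}(F_i)$. For $0<\varepsilon\le1/2$, we consider the problem of finding

$$x\in K:\qquad \|x-F_ix\|\le\varepsilon,\quad i=1,\dots,m. \tag{1.1}$$

A method knows $X,K,x^0,m$ and $\varepsilon$. In one *evaluation*, it chooses an index $i$ and a point $y\in K$ and receives $F_iy$. All other computations are free. Let $\mathrm{Det}_X(m,\varepsilon)$ be the least $n$ such that, for every $K$ and $x^0$, some deterministic method solves all instances of (1.1) with at most $n$ evaluations. Define $\mathrm{Ran}_X(m,\varepsilon)$ likewise for randomized methods that succeed on each instance with probability at least $2/3$.

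For one mapping, the basic iterations are those of Krasnosel'skii and Mann [12, 13] and of Halpern [11]. The latter needs $O(1/\varepsilon)$ evaluations in any normed space [19], and this order is optimal for deterministic methods in infinite-dimensional Hilbert space [16].

For countable families in Banach spaces, convergence theorems were given by Aoyama *et al.* [2] and Buong *et al.* [7]. To solve a variational inequality with a strongly accretive operator $A$ over the common fixed points, Thuy [20] studied the iteration

$$x^{k+1}=(I-\lambda_kA)\big(\alpha_kI+(1-\alpha_k)B_k\big)x^k. \tag{1.2}$$

Here $B_k$ may be a convex combination or a $W$-mapping of $F_1,\dots,F_k$. Each step then evaluates all of these mappings, and their number tends to infinity. This raises the question of how many evaluations *per mapping* a large family requires. In a $q$-uniformly convex space, the usual descent estimate solves (1.1) with $O(m\varepsilon^{-q})$ evaluations (see Lemma 3.2).

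The closest result that we know comes from convex optimization.

**Theorem 1.1.** ([8]) *Let $f_1,\dots,f_m$ be convex $1$-Lipschitz functions on a Euclidean space, and let $\max_if_i$ have a minimizer in the unit ball. Up to logarithmic factors, a randomized method finds an $\varepsilon$-minimizer with $O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ evaluations of the functions and their subgradients. In high dimension, $\Omega(m\varepsilon^{-2/3})$ evaluations are necessary.*

The second term was improved in [3], and the exponent $q/(q+1)$ occurs in convex minimization with $\ell_q$ ball oracles [1]. Woodworth and Srebro [21] separated deterministic from randomized methods for sums of convex functions.

These results do not apply to (1.1). The function $\|x-F_ix\|$ need not be convex, and outside Hilbert space an evaluation need not provide a separating hyperplane. A substitute for convexity is due to Bruck.

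**Theorem 1.2.** ([6]) *Let $K$ be a bounded closed convex subset of a uniformly convex Banach space. For each $\varepsilon>0$ there is $\eta>0$ such that, for every nonexpansive $F:K\to K$, the convex hull of $\{x\in K:\|x-Fx\|\le\eta\}$ is contained in $\{x\in K:\|x-Fx\|\le\varepsilon\}$.*

The explicit $\eta$ of Freund and Kohlenbach [10] is obtained by iterating the modulus of convexity. We show that $\eta=\exp(-C\log^2(1/\varepsilon))$ suffices when this modulus is of power type. Using this, we prove the following statements for small $\varepsilon$ and sufficiently large $m$.

**(A)** If $X$ is $q$-uniformly convex, then $\mathrm{Ran}_X(m,\varepsilon)=O(m\varepsilon^{-q/(q+1)})$. This is the exact order if $\ell_q$ is finitely representable in $X$ (Theorems 3.3 and 3.8).

**(B)** If $q>2$ and $X$ is $q$-uniformly convex and $\frac q{q-1}$-uniformly smooth, then $\mathrm{Det}_X(m,\varepsilon)=O(m\varepsilon^{-q/2})$. This is the exact order in some separable space of that class (Theorems 3.5 and 3.9).

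**(C)** If $X=L^p$ is infinite-dimensional and $1<p\le2$, then $\mathrm{Det}_X(m,\varepsilon)$ has order $m/\varepsilon$, up to a factor $\log^{3/2}(1/\varepsilon)$ (Theorems 3.6 and 3.9).

The randomized exponent in (A) is always below one, while the deterministic exponent in (B) can be arbitrarily large. For (A), it suffices that $m\ge\exp(C\log^2(1/\varepsilon))$. For (B) and (C), our threshold for $m$ is exponential in a power of $1/\varepsilon$. The algorithms use only evaluations, norms and convex combinations, and the lower bounds hold for arbitrary methods of the stated kind.

Section 2 collects the known facts that we use. Section 3 contains the algorithms, followed by the lower bounds.

## 2. Preliminaries

Let $2\le q<\infty$ and $q'=q/(q-1)$. The space $X$ is *$q$-uniformly convex* if, for some $\kappa\in(0,1]$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2,\qquad x,y\in X. \tag{2.1}$$

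Let $1<r\le2$. The space is *$r$-uniformly smooth* if, for some constant $C$,

$$\tfrac12(\|x+y\|^r+\|x-y\|^r)\le\|x\|^r+C\|y\|^r,\qquad x,y\in X.$$

It has *type $r$* if there is $T\ge1$ such that

$$\mathbb E\Big\|\sum_k\xi_k\Big\|\le T\Big(\sum_k\mathbb E\|\xi_k\|^r\Big)^{1/r} \tag{2.2}$$

for all finite sequences of independent, finitely valued random vectors with mean zero. We say that $\ell_q$ is *finitely representable* in $X$ if, for all $M$ and all $\mu\in(0,1)$, the space $\ell_q^M$ embeds linearly in $X$ with $\|z\|_q\le\|z\|_X\le\mu^{-1}\|z\|_q$.

Throughout, $C$ denotes constants depending only on the space and the exponents.

**Lemma 2.1.** ([4, 17]) *Every uniformly convex space has type $r$ for some $r>1$. Every $r$-uniformly smooth space has type $r$. For $1<p<\infty$, the space $L^p$ is $\max\{p,2\}$-uniformly convex and has type $\min\{p,2\}$.*

**Lemma 2.2.** ([14]) *If the $\xi_k$ are independent and $\xi_k$ takes values in a finite set of diameter at most $h_k$, then, for $t>0$,*

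$$\mathbb P\Big(\Big\|\sum_k\xi_k\Big\|>\mathbb E\Big\|\sum_k\xi_k\Big\|+t\Big)\le\exp\Big(-2t^2\Big/\sum_kh_k^2\Big).$$

**Lemma 2.3.** (Dvoretzky's theorem; see [15]) *The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space.*

An infinite-dimensional $L^p$ also contains $\ell_p$ isometrically. Thus it satisfies both hypotheses in (A) with $q=\max\{p,2\}$.

**Lemma 2.4.** ([5, Chapters 4 and 5]) *Let $(Y_0,Y_1)$ be a compatible couple of complex Banach spaces, and let $Y=[Y_0,Y_1]_\theta$, $0<\theta<1$, be the complex interpolation space. Then $Y\subset Y_0+Y_1$, and $Y_0\cap Y_1$ embeds continuously and densely in $Y$. An operator between two couples with endpoint norms $M_0,M_1$ has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces. Moreover,*

$$[\ell_{p_0}^2(Y_0),\ell_{p_1}^2(Y_1)]_\theta=\ell_p^2(Y),\qquad \frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1},$$

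*isometrically, for $1\le p_0\le\infty$ and $1\le p_1<\infty$.*

## 3. Main results

We begin with the quantitative form of Theorem 1.2. The new step is to replace each midpoint by a nearby value of a resolvent. The residual then grows by a fixed factor at each level of averaging.

**Proposition 3.1.** *Let $X$ be $q$-uniformly convex. There is a constant $C$ such that, for $0<\varepsilon\le1/2$, the number*

$$\eta=\exp\big(-C\log^2(1/\varepsilon)\big)$$

*has the following property. Let $F:K\to K$ be nonexpansive with $Fu=u$. If $z$ is a convex combination of points $v\in K$ with $\|v-u\|\le1$ and $\|v-Fv\|\le\eta$, then $\|z-Fz\|\le\varepsilon/2$.*

*Proof.* Put $E(t)=\{v\in K:\|v-u\|\le1,\ \|v-Fv\|\le t\}$. For $\lambda>0$ and $x\in K$, let $Px$ be the fixed point of the contraction $y\mapsto(x+\lambda Fy)/(1+\lambda)$. Then $P$ is nonexpansive, $Pu=u$, and

$$\|Px-x\|\le\lambda\|x-Fx\|,\qquad Px-FPx=(x-Px)/\lambda.$$

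Fix $\tau\in(0,1]$ and put $\Lambda=2^q\kappa^{-1}\tau^{1-q}$. Let $a,b\in E(t)$ with $t>0$, and set

$$v=\frac{a+b}2,\qquad \rho=\frac{\|a-b\|}2\le1,\qquad \lambda=\frac{\kappa(\tau/2)^q}t.$$

Both $Pv-a$ and $b-Pv$ have norm at most $\rho+\lambda t$. Applying (2.1) to these vectors and using $\lambda t\le1$, we get

$$\kappa\|Pv-v\|^q\le(\rho+\lambda t)^q-\rho^q\le2^q\lambda t=\kappa\tau^q.$$

Hence $\|Pv-FPv\|\le\tau/\lambda=\Lambda t$, so $v$ is within $\tau$ of a point of $E(\Lambda t)$. By induction, the mean of $2^s$ points of $E(\eta)$ is within $s\tau$ of a point of $E(\Lambda^s\eta)$.

We finish with Maurey's sampling argument. Let $X$ have type $r>1$, and draw $2^s$ independent points according to the weights defining $z$. By (2.2), the mean of some such sample is within $2T\,2^{-s(1-1/r)}$ of $z$. Take the least $s\ge1$ for which this is at most $\varepsilon/16$, and let $\tau=\varepsilon/(16s)$.

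If $\eta\le\Lambda^{-s}\varepsilon/4$, then $z$ is within $\varepsilon/8$ of a point of $E(\varepsilon/4)$. Since $I-F$ is $2$-Lipschitz, $\|z-Fz\|\le\varepsilon/2$. Both $s$ and $\log\Lambda$ are $O(\log(1/\varepsilon))$, which gives the stated $\eta$. □

Until the end of Theorem 3.6, $X$ is $q$-uniformly convex, $\eta$ is as above, and

$$\Phi(x)=\|x-u\|^q,\qquad d=\lceil2^q\kappa^{-1}\eta^{-q}\rceil\le\exp\big(C\log^2(1/\varepsilon)\big).$$

By (2.1),

$$\Phi\Big(\frac{x+y}2\Big)\le\max\{\Phi(x),\Phi(y)\}-\kappa2^{-q}\|x-y\|^q. \tag{3.1}$$

We say that $x$ *satisfies* the index $i$ if $\|x-F_ix\|\le\eta$. To *test* a set of indices, we evaluate the corresponding mappings at the current point $x$. If $x$ satisfies all these indices, the test is passed and $x$ is kept. Otherwise the test fails, and we make the Krasnosel'skii–Mann step

$$x\ \longleftarrow\ \tfrac12(x+F_ix)$$

with the first unsatisfied index $i$.

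**Lemma 3.2.** *In a sequence of consecutive tests starting from a point with $\Phi\le1$, the value of $\Phi$ never increases, and fewer than $d$ tests fail.*

*Proof.* We have $\Phi(F_ix)\le\Phi(x)$. By (3.1), each failure lowers $\Phi$ by more than $\kappa2^{-q}\eta^q\ge1/d$. □

With $\varepsilon$ in place of $\eta$, repeatedly testing all indices gives the bound $O(m\varepsilon^{-q})$ mentioned in the introduction. The next algorithm produces points such that each index is unsatisfied at no more than one of them, and then averages them. Its use of random samples to keep a working set small follows Clarkson [9].

**Theorem 3.3.** *If $X$ is $q$-uniformly convex, then, for all $m\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathrm{Ran}_X(m,\varepsilon)\le Cm\,\varepsilon^{-q/(q+1)}+\exp\big(C\log^2(1/\varepsilon)\big).$$

*Proof.* Put

$$N=\big\lceil(8\kappa^{-1/q}/\varepsilon)^{q/(q+1)}\big\rceil,\qquad L=2Nd,\qquad \ell=\lceil L\log(3L)\rceil.$$

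Start with $z^1=x^0$ and $W=\emptyset$. For $k=1,\dots,2N$, perform the following steps.

1. Starting at $z^k$, test $W$ together with $\ell$ independent uniformly chosen indices. Repeat, with a fresh sample each time, until a test is passed. Call the resulting point $v^k$.
2. Evaluate all mappings at $v^k$, and let $V_k$ be the set of unsatisfied indices. If $|V_k|>m/L$, stop and declare failure. Otherwise add $V_k$ to $W$.
3. Starting at $v^k$, test $V_k$ until a test is passed, at a point $\tilde v^k$. Put $h_k=\|v^k-\tilde v^k\|$ and $z^{k+1}=(v^k+\tilde v^k)/2$.

The output $x$ is the mean of the $N$ points $v^k$ with the smallest $h_k$.

*Accuracy.* By Lemma 3.2 and (3.1), all these points satisfy $\Phi\le1$, and

$$\Phi(z^{k+1})\le\Phi(z^k)-\kappa2^{-q}h_k^q.$$

Thus $\sum_kh_k^q\le2^q/\kappa$, and $h_k\le2(\kappa N)^{-1/q}$ for each selected $k$.

Fix $i$. Once $i$ has entered $W$, every later $v^k$ satisfies it. Hence $i$ belongs to at most one $V_k$. If this $k$ is selected, replace $v^k$ by $\tilde v^k$ in the mean. This moves the mean by $h_k/N$ and makes it a convex combination of points satisfying $i$. In all cases, Proposition 3.1 gives

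$$\|x-F_ix\|\le\varepsilon/2+4\kappa^{-1/q}N^{-1-1/q}\le\varepsilon.$$

*Probability of failure.* Step 1 makes at most $L$ tests during the whole run. Conditionally on the past, a point with more than $m/L$ unsatisfied indices passes such a test with probability at most $(1-1/L)^\ell\le1/(3L)$. So failure is declared with probability at most $1/3$.

*Cost.* The $V_k$ are disjoint, and always $|W|\le2Nm/L=m/d$. Steps 1 and 3 of one round therefore cost at most $m+d\ell$ together. The total is at most $4Nm+L\ell$, as required. □

A deterministic method cannot use samples in this way. We let the point move while the mappings are examined, and arrange for the resulting discrepancies to cancel.

Fix an integer $N\ge2$ and a threshold $\Theta\ge2$. Add copies of $F_1$ so that the number of mappings becomes a multiple $m'\le m+d^N$ of $d^N$. Label each index $i$ by a word $(i_1,\dots,i_N)\in\{1,\dots,d\}^N$, using all words equally often. Initially $W=\emptyset$.

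The $k$-th *sweep* starts at a point $z^k\in K$ with $\Phi(z^k)\le1$, to be specified later. For $j=1,\dots,d$ in succession, it tests $W\cup\{i:i_k=j\}$ until a test is passed, at a point $y^{k,j}$. Put

$$\bar y^k=\frac1d\sum_{j=1}^dy^{k,j},\qquad \xi_k(i)=y^{k,i_k}-\bar y^k,\qquad h_k=\max_{j,j'}\|y^{k,j}-y^{k,j'}\|.$$

Let $b^k$ be the midpoint of a pair attaining $h_k$. At the end of the sweep, add to $W$ every $i$ with $\|\xi_1(i)+\dots+\xi_k(i)\|>\Theta$. After $N$ sweeps, output

$$x=\frac1N\sum_{k=1}^N\bar y^k.$$

On a fixed instance, all the points $y^{k,j}$ are fixed vectors. If $i$ is chosen uniformly, for the analysis only, its letters are independent. Consequently the $\xi_k$ are independent, with mean zero and $\|\xi_k\|\le h_k\le2$.

**Lemma 3.4.** *The output satisfies $\|x-F_ix\|\le\varepsilon/2+4\Theta/N$ for all $i$. If*

$$\max_{k\le N}\mathbb E\|\xi_1+\dots+\xi_k\|\le\frac\Theta2,\qquad \sum_{k=1}^Nh_k^2\le\frac{\Theta^2}{2\log(Nd)}, \tag{3.2}$$

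*then the sweeps use at most $4N(m+d^N)$ evaluations.*

*Proof.* Fix $i$. Let $k$ be the sweep at whose end $i$ enters $W$, or $k=N$ if it never does. Then $\|\sum_{l\le k}\xi_l(i)\|\le\Theta+2\le2\Theta$. The point

$$x+\frac1N\sum_{l\le k}\xi_l(i)=\frac1N\Big(\sum_{l\le k}y^{l,i_l}+\sum_{l>k}\bar y^l\Big)$$

is a convex combination of points satisfying $i$. Proposition 3.1 gives the first assertion.

By (3.2) and Lemma 2.2, each sweep adds at most $m'/(Nd)$ indices to $W$. So $|W|\le m'/d$, and each test costs at most $2m'/d$. By Lemma 3.2, a sweep makes fewer than $2d$ tests. □

**Theorem 3.5.** *Let $X$ be $q$-uniformly convex and of type $r\in(1,2)$, and put $a=1-1/r+1/q$. Then, for all $m\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathrm{Det}_X(m,\varepsilon)\le Cm\,\varepsilon^{-1/a}+\exp\big(C\varepsilon^{-1/a}\log^2(1/\varepsilon)\big).$$

*In particular, if $q>2$ and $X$ is also $q'$-uniformly smooth, this holds with $1/a=q/2$.*

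*Proof.* Take $z^1=x^0$ and $z^{k+1}=b^k$. By (3.1), $\sum h_k^q\le H^q$, where $H=2\kappa^{-1/q}$. Hölder's inequality gives

$$\Big(\sum h_k^r\Big)^{1/r}\le HN^{1/r-1/q},\qquad \sum h_k^2\le H^2N^{1-2/q}.$$

Put $\Theta=2THN^{1/r-1/q}$. The first condition in (3.2) follows from (2.2), and the second holds if $\log(Nd)\le N^{2/r-1}$.

Take $N=\lceil C_1\varepsilon^{-1/a}\rceil$ with $C_1$ large. Since $r<2$ and $\log d=O(\log^2(1/\varepsilon))$, the last inequality holds for all $\varepsilon\le1/2$. Also $4\Theta/N=8THN^{-a}\le\varepsilon/2$. Lemma 3.4 completes the proof. □

In $L^p$ with $p\le2$, a different choice of starting points gives more cancellation.

**Theorem 3.6.** *Let $X=L^p$ with $1<p\le2$. Then, for all $m\ge1$ and $0<\varepsilon\le1/2$,*

$$\mathrm{Det}_X(m,\varepsilon)\le C\frac m\varepsilon\log^{3/2}(1/\varepsilon)+\exp\big(C\varepsilon^{-1}\log^{7/2}(1/\varepsilon)\big).$$

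*Proof.* Let $N=2^s$ and $t=1/(s+1)$. We group the sweeps into blocks.

- A block of level $0$ with input $z$ performs the next sweep, say the $k$-th, from $z^k=z$. It returns $z'=(z+\bar y^k+b^k)/3$.
- A block of level $j\ge1$ with input $z$ runs two blocks of level $j-1$ in succession, reaching a point $z''$. It returns $z'=tz+(1-t)z''$.

We run one block of level $s$ with input $x^0$, and output the mean of the $\bar y^k$ as before.

For the analysis, translate so that $u=0$, and put

$$\Psi(x)=\|x\|_p^p,\qquad \rho(x,y)=\int|x-y|^2(|x|+|y|)^{p-2},$$

with zero integrand where $x=y=0$. Taylor's formula for $|\cdot|^p$ shows that every finitely valued random vector $y$ satisfies

$$\mathbb E\Psi(y)-\Psi(\mathbb Ey)\ge c_0\,\mathbb E\rho(y,\mathbb Ey),\qquad c_0=p(p-1)/2. \tag{3.3}$$

For $x,y$ in the unit ball, we also have

$$\|x-y\|_p^2\le2\rho(x,y),\qquad \big\||x|^{p/2}-|y|^{p/2}\big\|_2^2\le2\rho(x,y). \tag{3.4}$$

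The first inequality follows from Hölder's inequality. The second follows from $\alpha^{p/2}-\beta^{p/2}\le\alpha^{p/2-1}(\alpha-\beta)$ for $\alpha>\beta\ge0$.

Call $\Psi(z)-\Psi(z')$ the *drop* of a block. For a block of level $0$, we have $\Psi(y^{k,j})\le\Psi(z)$. Applying (3.3) to the three means $\bar y^k$, $b^k$ and $z'$, and using (3.4), we see that its drop is at least

$$\frac{c_0}{24}\Big(\mathbb E\rho(\bar y^k+\xi_k,\bar y^k)+h_k^2+\rho(z,z')+\rho(\bar y^k,z')\Big).$$

For a block of higher level, (3.3) bounds the drop from below by

$$(1-t)\big(\Psi(z)-\Psi(z'')\big)+c_0t\,\rho(z,z').$$

Thus all drops are nonnegative, and all points stay in the unit ball. The drop at level $s$ is at most one, so the drops at any one level sum to at most $(1-t)^{-s}\le e$. It follows that

$$\sum_k\Big(\mathbb E\rho(\bar y^k+\xi_k,\bar y^k)+h_k^2\Big)\le C. \tag{3.5}$$

Likewise, $\sum\rho(z,z')\le Cs$ at each level, and $\sum\rho(\bar y^k,z')\le C$ at level $0$.

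We bound the function $M=\max_k|\bar y^k|$ by the Rademacher–Menshov chaining argument. One reaches $z^k$ from $x^0$ by at most one passage from input to output at each level. Two more passages, through the output of its own block, lead to $\bar y^k$. For each of these $O(s)$ kinds of passage, bound the increment of $|\cdot|^{p/2}$ pointwise by the square root of the sum of squares of all increments of that kind. By (3.4), each resulting function has $L^2$ norm at most $C\sqrt s$. Hence

$$\int M^p\le Cs^3.$$

Write $\xi_k'=\xi_k\mathbf 1_{\{|\xi_k|\le M\}}$ and $\xi_k''=\xi_k-\xi_k'$. Since $|\bar y^k+\xi_k|+|\bar y^k|\le3\max\{|\xi_k|,M\}$, inequality (3.5) gives

$$\int_{\{M>0\}}M^{p-2}\sum_k\mathbb E|\xi_k'|^2\le C,\qquad \sum_k\mathbb E\|\xi_k''\|_p^p\le C.$$

By type $p$, each partial sum of the $\xi_l''-\mathbb E\xi_l''$ has expected norm at most $C$. Independence and the inequalities of Jensen and Hölder give

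$$\mathbb E\Big\|\sum_{l\le k}(\xi_l'-\mathbb E\xi_l')\Big\|_p^p\le\int\Big(\sum_l\mathbb E|\xi_l'|^2\Big)^{p/2}\le C\Big(\int M^p\Big)^{1-p/2}.$$

Therefore $\mathbb E\|\xi_1+\dots+\xi_k\|_p\le Cs^{3/2}$.

Take $\Theta=C_1s^{3/2}$, and let $N$ be the least power of two exceeding $C_2\varepsilon^{-1}\log^{3/2}(1/\varepsilon)$. Choose first $C_1$ and then $C_2$ large. Since $\sum h_k^2\le C$ and $\log(Nd)\le Cs^2$, condition (3.2) holds, and $4\Theta/N\le\varepsilon/2$. Lemma 3.4 applies. □

We turn to lower bounds. The next construction turns an almost nonexpansive mapping into a strict contraction, while concealing its fixed point during the first $n$ evaluations.

Fix $n\ge0$, $q\ge2$ and $\varepsilon\le1/2$, and put

$$\sigma=4^{-n-2},\qquad \lambda=\varepsilon\sigma^q/2,\qquad \mu=(1-\lambda/2)^{1/q},\qquad g(t)=\max\{t-\sigma,0\}.$$

Let $Z$ be $\ell_q$ or $\ell_q^M$, with unit vectors $e_j$, and let $\delta_1,\dots,\delta_{n+1}$ be distinct coordinates. For $1\le t\le n+1$, define

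$$S_tw=\tfrac14e_{\delta_1}+\tfrac12\sum_{j<t}g(w_{\delta_j})e_{\delta_{j+1}}.$$

Note that $S_t$ involves only $\delta_1,\dots,\delta_t$. The mapping $S_{n+1}$ is $\frac12$-Lipschitz. By induction, its fixed point $w^*$ satisfies $4^{-j}\le w^*_{\delta_j}\le2^{-j-1}$, and its other coordinates vanish. Thus $\|w^*\|\le1/2$, and

$$\psi(w)=g(w_{\delta_{n+1}})/g(w^*_{\delta_{n+1}})$$

is $\sigma^{-1}$-Lipschitz. Call $w$ *$t$-small* if $|w_{\delta_j}|\le\sigma$ for all $j\ge t$.

**Lemma 3.7.** *Let $Y$ be a Banach space, and let $F:Y\to Y$ be $(1+\lambda/2)$-Lipschitz, with $Fu=u$ and $\|u\|\le1/2$. On $Y\oplus_qZ$, define*

$$\widetilde F(x,w)=\big((1-\lambda)Fx+\lambda\psi(w)u,\ S_{n+1}w\big).$$

(i) *The mapping $\widetilde F$ is $\mu$-Lipschitz and fixes $(u,w^*)$, which has norm at most $\mu$. It maps the ball of radius $R=2/(1-\mu)$ about the origin into itself.*

(ii) *If $w$ is $t$-small for some $t\le n+1$, then $\widetilde F(x,w)=((1-\lambda)Fx,S_tw)$. If moreover $\|(x,w)-\widetilde F(x,w)\|\le\varepsilon$, then $\|x-Fx\|\le5\varepsilon$.*

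*Proof.* Let two arguments differ by $(\Delta x,\Delta w)$. The first components of their images differ in norm by at most

$$(1-\lambda/2)\|\Delta x\|+(\lambda/2)\sigma^{-1}\|\Delta w\|.$$

By convexity, the $q$-th power of the distance between the images is at most

$$(1-\lambda/2)\|\Delta x\|^q+\big(\tfrac\lambda2\sigma^{-q}+2^{-q}\big)\|\Delta w\|^q\le\mu^q\big(\|\Delta x\|^q+\|\Delta w\|^q\big).$$

Clearly $(u,w^*)$ is fixed, and its norm is at most $2^{1/q-1}\le\mu$. Hence $\|\widetilde F0\|\le2$, and (i) follows.

If $w$ is $t$-small, then $\psi(w)=0$ and $S_{n+1}w=S_tw$. Suppose also that $\|x-(1-\lambda)Fx\|\le\varepsilon$. Then

$$\|x-u\|\le\varepsilon+(1-\lambda/2)\|x-u\|+\lambda/2,$$

so $\lambda\|x-u\|\le2\varepsilon+\lambda$. This gives $\lambda\|Fx\|\le3\varepsilon+2\lambda\le4\varepsilon$, and (ii) follows. □

Suppose now that $Y\oplus_qZ$ is isometric to $\ell_q^{2M}$ and that $\ell_q$ is finitely representable in $X$. Embed it in $X$ as in Section 2, with the above $\mu$. Let $K$ be the image of the ball of radius $R$, and take $x^0=0$. By (i), mappings $\widetilde F_i$ built from the same $u$ and $\delta_j$ form an instance of (1.1) in $X$. A solution in the norm of $X$ is also a solution in the norm of $\ell_q^{2M}$. Since $R$ does not depend on $M$, the number of coordinates of a point of $K$ exceeding a given positive threshold in modulus is bounded independently of $M$.

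Below, a method makes exactly $n$ evaluations, and its output is called its $(n+1)$-st point. The next proof adapts the hidden chain of [8].

**Theorem 3.8.** *Let $2\le q<\infty$, and let $\ell_q$ be finitely representable in $X$. If $0<\varepsilon\le1/40$ and $m\ge1/\varepsilon$, then*

$$\mathrm{Ran}_X(m,\varepsilon)\ge\frac{m\,\varepsilon^{-q/(q+1)}}{16000}.$$

*Proof.* Put

$$N=\lfloor(40\varepsilon)^{-q/(q+1)}\rfloor,\qquad n=\lfloor mN/200\rfloor,\qquad h=\tfrac12N^{-1/q},\qquad \tau=\frac h{2N}.$$

Then $m\ge2N$ and $5\varepsilon\le\tau/2$. Take $Y=Z=\ell_q^M$ with $M$ large. Choose independently and uniformly three lists, each with distinct entries: coordinates $\gamma_1,\dots,\gamma_N$ of $Y$, coordinates $\delta_1,\dots,\delta_{n+1}$ of $Z$, and indices $\iota_0,\dots,\iota_{N-1}\in\{1,\dots,m\}$.

Let $G_0$ replace $x_{\gamma_1}$ by $h$. For $1\le j<N$, put

$$G_jx=x-\tfrac12\max\{x_{\gamma_j}-x_{\gamma_{j+1}}-\tau,\,0\}\,(e_{\gamma_j}-e_{\gamma_{j+1}}).$$

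This mapping is continuous and piecewise affine. Its linear parts are the identity and the averaging of two coordinates. Thus all $G_j$ are nonexpansive. They fix $u=h\sum_je_{\gamma_j}$, which has norm $1/2$.

Put $F_{\iota_j}=G_j$, and let the other $F_i$ be the identity. It suffices to show that every deterministic method with $n$ evaluations succeeds on the random instance $\{\widetilde F_i\}$ with probability less than $2/3$.

Consider a simulated run with a counter $l$, initially zero. Suppose that the $t$-th request is for index $i$ at $(x,w)$. If $l<N$ and $i=\iota_l$, first increase $l$ by one. Then answer $((1-\lambda)Gx,S_tw)$, where $G=G_j$ if $i=\iota_j$ for some $j<l$, and $G=I$ otherwise.

Call the run *regular* if, for each $t\le n+1$, its $t$-th point $(x,w)$ has these two properties:

- $w$ is $t$-small;
- $|x_{\gamma_j}|\le\tau/2$ for all $j>l$, where $l$ is the counter when the point is submitted.

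In a regular run, $G_jx=x$ for these $j$, so all simulated answers are the true ones.

Fix $t$ and $l$. The event that the $t$-th point is submitted at counter $l$, and the point itself on that event, are determined by the $\iota_j$, by $\gamma_1,\dots,\gamma_l$ and by $\delta_1,\dots,\delta_{t-1}$. Given these data, each remaining $\gamma_j$ or $\delta_j$ is uniform among the unused coordinates. Only boundedly many coordinates of the point exceed $\min\{\tau/2,\sigma\}$ in modulus. By a union bound, the run is regular with probability at least $9/10$ when $M$ is large.

Call $l$ *short* if the counter reaches $l$ and leaves it within $m/100$ further evaluations. Condition on all the $\gamma_j$ and $\delta_j$ and on $\iota_0,\dots,\iota_{l-1}$. Until the counter leaves $l$, the simulated answers do not depend on $\iota_l$, which is uniform on at least $m/2$ indices. Hence $l$ is short with probability at most $1/50$. If the counter reaches $N$, at least $N/2$ values are short. By Markov's inequality, this has probability at most $1/25$.

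Finally, consider a regular run whose counter stays below $N$. Its output has $|x_{\gamma_N}|\le\tau/2$. If it solved (1.1), Lemma 3.7 would give $\|x-G_jx\|\le\tau/2$ for all $j$. Then

$$x_{\gamma_1}\ge h-\tau/2,\qquad x_{\gamma_j}-x_{\gamma_{j+1}}\le2\tau\quad(1\le j<N),$$

so $h\le(2N-1)\tau<h$, a contradiction. The success probability is therefore at most $1/10+1/25$. Hence $\mathrm{Ran}_X(m,\varepsilon)>mN/200$, and $N\ge\varepsilon^{-q/(q+1)}/80$. □

For deterministic methods, we assign each link of a chain to mappings that were not evaluated in the current phase, as in [21]. We also construct a norm in which the errors on different links accumulate. Interpolation with spaces of bounded variation was used by Pisier and Xu [18] for a different purpose.

**Theorem 3.9.** *The following bounds hold for all $m\ge3$ and $0<\varepsilon\le1/201$.*

(i) *For each $q>2$, there is a separable Banach space $X$, depending only on $q$, which is $q$-uniformly convex and $q'$-uniformly smooth, such that*

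$$\mathrm{Det}_X(m,\varepsilon)\ge\frac m{10}(201\varepsilon)^{-q/2}.$$

*This holds already for mappings defined on the whole space.*

(ii) *For every infinite-dimensional Banach space $X$, we have $\mathrm{Det}_X(m,\varepsilon)\ge m/(2010\varepsilon)$.*

*Proof.* We first prove (i).

*Step 1: the space.* Let $\mathcal T_N$ be the tree of sequences of positive integers of lengths $1,\dots,N$. Let $\mathcal T$ be the disjoint union of these trees. A *branch* of $\mathcal T_N$ is a chain $\gamma=(\gamma_1,\dots,\gamma_N)$ in which $\gamma_l$ has length $l$. For $x:\mathcal T\to\mathbb C$, put

$$\|x\|_0=\frac12\sup_{N,\gamma}\Big(|x(\gamma_1)|+\sum_{l=1}^{N-1}|x(\gamma_l)-x(\gamma_{l+1})|+|x(\gamma_N)|\Big),$$

$$\|x\|_1^2=\sum_N\frac1N\sum_{\nu\in\mathcal T_N}|x(\nu)|^2.$$

Let $Y_0,Y_1$ be the closures of the finitely supported functions in these norms. Let $Y$ consist of the real-valued functions in $[Y_0,Y_1]_{2/q}$, and put $X=Y\oplus_q\ell_q$. By Lemma 2.4, $X$ is separable. Since $|x(\nu)|\le\|x\|_0$, every element of $Y$ restricts to an element of $c_0(\mathcal T_N)$.

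The operator $(x,y)\mapsto(x+y,x-y)$ has norm at most $1$ from $\ell_1^2(Y_0)$ to $\ell_\infty^2(Y_0)$. It has norm $\sqrt2$ on $\ell_2^2(Y_1)$, because $Y_1$ is a Hilbert space. Lemma 2.4 gives

$$\|x+y\|^q+\|x-y\|^q\le2\big(\|x\|^{q'}+\|y\|^{q'}\big)^{q/q'} \tag{3.6}$$

in $Y$. Scalars satisfy (3.6) too, and it passes to $\ell_q$-sums by Minkowski's inequality. So it holds in $X$. Comparing power means on the right gives (2.1) with $\kappa=1$. Comparing them on the left gives $q'$-uniform smoothness.

*Step 2: the links.* Put

$$N=\lfloor(201\varepsilon)^{-q/2}\rfloor,\qquad b=\lfloor m/3\rfloor,\qquad n=Nb.$$

For a branch $\gamma$ of $\mathcal T_N$, identify functions supported on $\gamma$ with vectors $(a_1,\dots,a_N)$. Let $P_\gamma$ set all values outside $\gamma$ to zero. Any other branch meets $\gamma$ in an initial segment, so $P_\gamma$ is contractive on $Y_0$. It is also contractive on $Y_1$.

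The same holds for $P_\gamma$ followed by any of these operations:

- replacing a final segment of $a$ by zeros;
- replacing $a_1$ by zero;
- replacing both $a_l$ and $a_{l+1}$ by their mean.

Indeed, on $Y_1$ they are orthogonal projections. On $Y_0$, replacing an entry by a neighbouring entry does not increase the variation of $(0,a_1,\dots,a_N,0)$, and the last operation is the mean of two such replacements. By interpolation, all these operators are contractive on $Y$.

Let $J\subset\{0,\dots,N-1\}$ contain no two consecutive integers. Define $G_J$ by setting $a_1=1/2$ if $0\in J$, and by averaging $a_l,a_{l+1}$ for each $l\in J\setminus\{0\}$. It is nonexpansive and fixes $u=(\frac12,\dots,\frac12)$. Both endpoint norms of $u$ equal $1/2$, so $\|u\|\le1/2$.

For $x\in Y$, write $a=P_\gamma x$ and $a_0=1/2$, and put

$$\varphi_J(x)=\sum_{l\in J}(a_l-a_{l+1}).$$

This affine function vanishes on the range of $G_J$. Its linear part has norm at most $2$ on $Y_0$ and at most $N$ on $Y_1$. Consequently,

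$$|\varphi_J(x)|\le2N^{2/q}\|x-y\|\quad\text{for every $y$ in the range of $G_J$.} \tag{3.7}$$

*Step 3: removing small tails.* Let $0<\tau\le1/4$. Let $\chi$ equal $0$ on $[0,\tau]$, equal $1$ on $[1/2,\infty)$, and be affine in $\log t$ in between. Define

$$(\Gamma a)_l=\chi_l(a)\,a_l,\qquad \chi_l(a)=\chi\big(\max_{j\ge l}|a_j|\big).$$

Then

$$(\Gamma a'-\Gamma a)_l=\chi_l(a')(a_l'-a_l)+\big(\chi_l(a')-\chi_l(a)\big)a_l.$$

The numbers $\chi_l(a')\in[0,1]$ are nonincreasing in $l$. Multiplication by them is a convex combination of truncations, and is therefore contractive. As $a'\to a$, the second term has modulus at most $(1+o(1))\|a'-a\|_\infty/\log(1/(2\tau))$.

Since $N^{-1/2}\|a\|_\infty\le\|a\|\le N\|a\|_\infty$, the pointwise Lipschitz constant of $\Gamma$ is everywhere at most

$$1+N^{3/2}/\log(1/(2\tau)).$$

The same bound then holds globally. Fix $\tau$ so small that it is at most $1+\lambda/2$, with $\lambda$ as in Lemma 3.7.

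We have $\Gamma u=u$. Moreover, if $|a_j|\le\tau$ for all $j>l$, then $\Gamma a$ is unchanged when these entries are replaced by zeros.

*Step 4: the adversary.* Given a deterministic method with $n$ evaluations, we construct an instance

$$\widetilde F_i,\qquad F_i=G_{J_i}\Gamma P_\gamma,\qquad K=X,\qquad x^0=0.$$

When the $t$-th point is submitted, choose a new coordinate $\delta_t$ at which the $\ell_q$-components of the first $t$ points have modulus at most $\sigma$. The $\ell_q$-component of the $t$-th point will then be $t$-small.

Divide the evaluations into phases $l=0,\dots,N-1$ of length $b$. Before phase $l$, the nodes $\gamma_1,\dots,\gamma_l$ and the sets $J_i\cap\{0,\dots,l-1\}$ have been fixed. During the phase, answer a request for index $i$ at $(x,w)$ by the formula in Lemma 3.7(ii). Compute $F_ix$ as if $l\notin J_i$ and $x(\gamma_j)=0$ for all $j>l$. Links with numbers greater than $l$ then act on zeros, so the answer depends only on data already fixed.

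At the end of the phase, put $l$ into exactly $b$ sets $J_i$. Choose these among the indices that were not evaluated in this phase and have $l-1\notin J_i$. There are at least $m-2b\ge b$ such indices.

Next choose a successor $\gamma_{l+1}$ of $\gamma_l$, or a node of length one if $l=0$. We require the $Y$-components of all points submitted so far to have modulus at most $\tau$ at this node and all its descendants. For $l=N-1$, include the output among these points. Such a node exists because finitely many elements of $c_0(\mathcal T_N)$ exclude only finitely many choices. By Step 3 and Lemma 3.7, all answers agree with the final instance.

Let $(x,w)$ be the output. Each $l$ lies in exactly $b$ of the sets $J_i$, so

$$\sum_{i=1}^m\varphi_{J_i}(x)=b\big(\tfrac12-x(\gamma_N)\big)\ge\frac b4\ge\frac m{20}.$$

By (3.7), some $i$ has $\|x-F_ix\|\ge N^{-2/q}/40>5\varepsilon$. By Lemma 3.7(ii), the output does not solve (1.1). Thus $\mathrm{Det}_X(m,\varepsilon)>Nb$, which proves (i).

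For (ii), repeat Steps 2–4 with $q=2$, $Z=\ell_2^M$, and $Y=\mathbb R^M$ with the norm $N^{-1/2}\|\cdot\|_2$. A branch is now any list of $N$ distinct coordinates, and all the norm estimates remain valid. By Lemma 2.3, we may use the domain $K\subset X$ described after Lemma 3.7. For large $M$, each $\gamma_{l+1}$ and $\delta_t$ can be chosen as a new coordinate at which all points submitted so far are below the required threshold. The rest of Step 4 is unchanged. □

**Remark 3.10.** Randomization improves the cost per mapping in every infinite-dimensional uniformly convex space. By Xu's inequality [22], there is a continuous strictly increasing function $\omega$ with $\omega(0)=0$ such that

$$\Big\|\frac{x+y}2\Big\|^2+\omega(\|x-y\|)\le\frac{\|x\|^2+\|y\|^2}2,\qquad \|x\|,\|y\|\le2.$$

Use this in place of (2.1), with $\Phi(x)=\|x-u\|^2$. The proof of Proposition 3.1 still gives some $\eta>0$ depending only on $X$ and $\varepsilon$. The proof of Theorem 3.3 then gives residuals at most $\varepsilon/2+2\omega^{-1}(1/N)/N$. Hence

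$$\limsup_{m\to\infty}\frac{\mathrm{Ran}_X(m,\varepsilon)}m=o(1/\varepsilon)\qquad(\varepsilon\to0).$$

By Theorem 3.9(ii), deterministic methods cannot achieve this.

**Remark 3.11.** Our algorithms only apply the $F_i$ and take convex combinations. Their outputs therefore satisfy $\|x-v\|\le\|x^0-v\|$ for every common fixed point $v$. Suppose that iterates of (1.2) converge strongly to the solution of the variational inequality. Applying one of our algorithms to each iterate, with a fixed bound on its distance to that solution as the unit of length, gives the residual guarantees above and preserves the strong limit.

**Remark 3.12.** We have not determined the deterministic order in $L^p$ for $p>2$. Theorems 3.5 and 3.9 place the exponent of $1/\varepsilon$ between $1$ and $2p/(p+2)$. We also do not know whether $\eta$ in Proposition 3.1 can always be taken to be a power of $\varepsilon$. That would make the second term in Theorem 3.3 polynomial.

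## References

[1] D. Adil, B. Bullins, A. Jambulapati and A. Sidford, *Convex optimization with $p$-norm oracles*, preprint (2024).

[2] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, *Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space*, Nonlinear Anal., **67** (2007), 2350–2360.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Stochastic bias-reduced gradient methods*, Adv. Neural Inf. Process. Syst., **34** (2021).

[4] K. Ball, E.A. Carlen and E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., **115** (1994), 463–482.

[5] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin (1976).

[6] R.E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math., **38** (1981), 304–314.

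[7] Ng. Buong, Ng.S. Ha and Ng.T.T. Thuy, *A new explicit iteration method for a class of variational inequalities*, Numer. Algorithms, **72** (2016), 467–481.

[8] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, Conference on Learning Theory (2021), arXiv:2105.01778.

[9] K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, **42** (1995), 488–499.

[10] A. Freund and U. Kohlenbach, *Bounds for a nonlinear ergodic theorem for Banach spaces*, arXiv:2108.08555.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[12] M.A. Krasnosel'skii, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk, **10** (1955), 123–127.

[13] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4** (1953), 506–510.

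[14] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge Univ. Press (1989), 148–188.

[15] V.D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math., **1200**, Springer (1986).

[16] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning (2022).

[17] G. Pisier, *Martingales in Banach Spaces*, Cambridge Univ. Press (2016).

[18] G. Pisier and Q. Xu, *Random series in the real interpolation spaces between the spaces $v_p$*, Lecture Notes in Math., **1267**, Springer (1987), 185–209.

[19] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[20] Ng.T.T. Thuy, *A steepest-descent Krasnosel'skii–Mann algorithm for an infinite family of nonexpansive mappings*, Nonlinear Funct. Anal. Appl., **22** (2017), 655–671.

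[21] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).

[22] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.
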